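# L₁ Regularized Logistic Regression in Õ((sN)^{1/3}) Least Squares Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order algorithms for $L_1$ regularized logistic regression and the LASSO solve a sequence of weighted least squares problems. On general data with $N$ features, the best known high-accuracy guarantees require about $\sqrt N$ such problems, even when the optimum uses only a few features. In this paper, we show that sparsity of the optimum is enough to do better. If the optimum has at most $s\le\sqrt N$ nonzero coefficients, our deterministic algorithm solves the LASSO to accuracy $\epsilon$ with $(sN)^{1/3}\,\mathrm{polylog}(N/\epsilon)$ least squares solves in total. For logistic regression the bound is multiplied by $1+R$, where $R$ is the largest log-odds that the $L_1$ constraint allows. No assumption is made on the conditioning of the data or on correlations between features. The LASSO bound also holds for linear programs with sparse solutions. Moreover, no deterministic algorithm that uses the least squares solver as a black box can improve the exponent of $N$ for the underlying feasibility problem, even when $s=1$.

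## Introduction

$L_1$ regularization is used when a problem has many features and few of them are expected to matter. The statistical benefit is well understood: the number of training examples needed grows only logarithmically with the number of irrelevant features (Ng 2004). It is less clear whether a sparse solution also makes the optimization problem easier.

Unregularized logistic regression is usually fit by iteratively reweighted least squares (IRLS). An $L_1$ constraint adds a combinatorial task, which is to find the signs of the parameters. With the signs known, the constraint is linear and a least squares solver can handle it. Thus the cost of $L_1$ regularization can be measured by the number of least squares problems needed to deal with the unknown signs.

Lee et al. (2006) proposed IRLS-LARS, which minimizes each quadratic approximation over the $L_1$ ball using LARS (Efron et al. 2004). They proved convergence without a rate, and found the method to be very fast. LARS often takes about one step per selected feature, but in the worst case it takes exponentially many (Mairal & Yu 2012).

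Interior point methods have polynomial guarantees, and Koh, Kim, & Boyd (2007) developed one for our problem. With $M$ examples and $N$ features, the general theory gives $\tilde O(\sqrt{M+N})$ Newton steps for logistic regression, and $\tilde O(\sqrt N)$ for the LASSO (Nesterov & Nemirovskii 1994). For linear programs, Lee & Sidford (2014) reduced the count to the square root of the rank of the constraint matrix. These bounds do not improve when the solution is sparse.

Other analyses do exploit sparsity, but only under assumptions on the data. Examples are the null space property (Daubechies et al. 2010; Kümmerle, Mayrink Verdun, & Stöger 2021) and restricted eigenvalue conditions (Xiao & Zhang 2013). Strongly correlated features can violate these assumptions.

Christiano et al. (2011) introduced *width reduction*, which penalizes the coordinates on which a least squares solution is too large. It leads to iteration counts with exponent $1/3$. For $L_1$ and $L_\infty$ regression, Ene & Vladu (2019) obtained $\tilde O(N^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ solves, which is polynomial in $1/\epsilon$. Adil, Bullins, & Sachdeva (2021) and Ene, Nguyen, & Vladu (2025) reached high accuracy for smooth losses, including the unregularized logistic loss. Smoothing an $L_1$ term to fit their setting brings back the polynomial dependence on $1/\epsilon$. Interior point methods with exponent $1/3$ are known for unit capacity flows (Kathuria, Liu, & Sidford 2020, building on Mądry 2013), and they rely on the graph structure.

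In this paper, we give an algorithm that needs $\tilde O((sN)^{1/3})$ least squares solves to handle the signs, whenever an $s$-sparse solution exists. The dependence on the accuracy is polylogarithmic, and the data are arbitrary. The bound is polynomially smaller than $\sqrt N$ for $s\le N^{1/2-\delta}$, and meets it at $s=\sqrt N$. For linear programs of rank $d$, it improves on Lee and Sidford's count when $sN$ is polynomially smaller than $d^{3/2}$. We also prove an $\Omega(N^{1/3})$ lower bound for deterministic black-box methods.

We note that several ingredients come from earlier work. Stiffening the coordinates that become negative is width reduction. Enlarging the scale of coordinates that grow is in the spirit of affine scaling (Dikin 1967). Charging bad iterations to the few coordinates of the solution is the counting argument of Littlestone (1988) and Clarkson (1995). Our contribution is a way to run these together. Each coordinate keeps a *debt* that records its negative moves, and its scale grows, at a capped rate, only from gains that are not spent on that debt.

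## L₁ Regularized Logistic Regression

The training set consists of $M$ pairs $(\mathbf x^{(i)},y^{(i)})$ with $\mathbf x^{(i)}\in\mathbb R^N$. Let $\mathbf X\in\mathbb R^{N\times M}$ have the $\mathbf x^{(i)}$ as its columns. We consider

$$\min_\theta f(\theta)\quad\text{subject to}\quad\|\theta\|_1\le C,\tag{1}$$

and write $R=C\max_{i,j}|x^{(i)}_j|$. We treat two objectives together, each with two constants $\kappa$ and $\Gamma$.

- **Logistic regression.** Here $y^{(i)}\in\{-1,1\}$ and $f(\theta)=\frac1M\sum_i\log(1+\exp(-y^{(i)}\theta^\top\mathbf x^{(i)}))$. We set $\kappa=2+2R$ and $\Gamma=(1+R)^2$.
- **LASSO.** Here $f(\theta)=\frac1{2M}\sum_i(\theta^\top\mathbf x^{(i)}-y^{(i)})^2$. We set $\kappa=2$ and $\Gamma=(R+\max_i|y^{(i)}|)^2$.

In both cases, all feasible $\theta,\phi$ satisfy

$$|\nabla f(\theta)^\top\phi|\le\Gamma,\qquad\phi^\top\nabla^2f(\theta)\phi\le\Gamma.\tag{2}$$

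A *least squares solve* for (1) is the solution of one linear system with matrix $\mathbf X\mathbf\Lambda\mathbf X^\top+\mathbf D$, where $\mathbf\Lambda$ and $\mathbf D$ are positive diagonal matrices. This is one weighted ridge regression. We count these solves and assume exact real arithmetic.

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. We write $x_-$ for the vector with entries $\max\{-x_i,0\}$.

## Our Learning Algorithm

This section reduces (1) to a feasibility problem with sign constraints, gives an algorithm for that problem, and proves the bounds.

### Preliminaries

**Quadratic approximations.** Let $\theta$ and $\theta+\Delta$ be feasible. Write $g=\nabla f(\theta)$ and $\|\Delta\|_\theta^2=\Delta^\top\nabla^2f(\theta)\Delta$. Then

$$f(\theta+\Delta)\ge f(\theta)+g^\top\Delta+\|\Delta\|_\theta^2/\kappa,\tag{3}$$

$$f(\theta+t\Delta)\le f(\theta)+t\,g^\top\Delta+t^2\|\Delta\|_\theta^2\qquad(0\le t\le1/\kappa).\tag{4}$$

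For the LASSO these are immediate. For the logistic loss they are standard (Bach 2010; see Karimireddy, Stich, & Jaggi 2018 for their use in Newton's method). Indeed, the third derivative of the loss is at most its second derivative in absolute value, and $|\Delta^\top\mathbf x^{(i)}|\le2R$. So $\|\Delta\|^2_{\theta+t\Delta}$ is within a factor $e^{2Rt}$ of $\|\Delta\|_\theta^2$. Now integrate twice, using $e^{-a}-1+a\ge a^2/(2+a)$ for $a\ge0$, and $e^a-1-a\le a^2$ for $0\le a\le1$.

**Sparse feasibility.** We are given a subspace $L\subseteq\mathbb R^n$ with $n\ge2$, a matrix $H$ with $n$ columns, an integer $s\ge1$, and $\epsilon\in(0,1/2]$. A *witness* is an $s$-sparse vector $x^*$ such that

$$x^*\in L,\qquad x^*\ge0,\qquad\sum_{i=1}^n x_i^*=1,\qquad\|Hx^*\|_2\le1.\tag{5}$$

The task is to find a vector, not necessarily sparse, that satisfies (5) approximately.

**Step directions as sparse feasibility.** Let $P$ be the matrix whose $2N+1$ columns are $0$ and the vertices $\pm Ce_j$ of the $L_1$ ball. Fix a feasible $\theta$ and a number $\alpha>0$. Write vectors of $\mathbb R^{2N+3}$ as $x=\frac12(\pi,\sigma_1,\sigma_2)$ with $\pi\in\mathbb R^{2N+1}$, and let $\Delta(x)=P\pi-(\mathbf 1^\top\pi)\theta$. Define $L$ and $H$ by

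$$L=\{x:\ \sigma_1+\sigma_2=\mathbf 1^\top\pi,\ \ g^\top\Delta(x)=-\alpha(\mathbf 1^\top\pi+\sigma_1)\},\qquad Hx=\frac{\nabla^2f(\theta)^{1/2}\Delta(x)}{\sqrt{2\kappa\alpha}}.\tag{6}$$

A witness for (6) describes a feasible direction that lowers the linear part of $f$ by at least $\alpha$ and has bounded curvature.

### Our algorithm

We extend every $x\in\mathbb R^n$ by $n$ copies of its sum:

$$x_{n+1}=\dots=x_{2n}=\sum_{i=1}^n x_i.$$

The copies give the total mass as much weight as all other coordinates together. In Algorithm 1 and its analysis, $i$ ranges over $1,\dots,2n$ unless stated otherwise.

The algorithm accumulates a sum $S$ of vectors in $L$. It keeps every entry of $S$ at least $-1/2$ while making the total mass large. Each coordinate has a scale $m_i$ and a debt $q_i$. A coordinate in debt gets a larger weight $r_i$, and a reward $b_i$ for moving upward. Its relative move $y_i$ is split into a repayment $p_i$, which is negative when it borrows, and a surplus $u_i\ge0$. The parameters are

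$$K=\big\lceil4\max\{s,(sn)^{1/3}\}\big\rceil,\qquad\ell=\lceil100\ln(n/\epsilon)\rceil,\qquad T=8K\ell^2,\qquad\gamma=\frac{\epsilon}{96\sqrt n}.$$

**Algorithm 1** Sparse-Feasibility

Set $m_i=1$ and $q_i=0$ for all $i$, and set $S=0$. Repeat the following $T$ times, and report failure if no vector is returned.

1. Set $r_i=e^{q_i}$ and $b_i=K(r_i-1)$.
2. Solve the least squares problem
$$x=\arg\min_{x\in L}\ \sum_i\Big[\frac{r_i}2\Big(\frac{x_i}{m_i}\Big)^2-(1+b_i)\frac{x_i}{m_i}\Big]+\frac{\gamma^2}2\|Hx\|_2^2.\tag{7}$$
3. Set $y_i=x_i/m_i$, and set the step size $h=1/(4\max\{K,\max_i(-y_i)\})$.
4. Set $p_i=\min\{y_i,\ b_i/(2r_i)\}$ if $y_i\le3K/2$, and $p_i=0$ otherwise. Set $u_i=y_i-p_i$.
5. Update
$$q_i\leftarrow q_i-hp_i,\qquad m_i\leftarrow m_i\Big(1+\frac h\ell\min\{u_i,s\}\Big),\qquad S\leftarrow S+\frac h\ell x.$$
6. If $S_{2n}\ge n/\epsilon$, return $\hat x=(S_1,\dots,S_n)/S_{2n}$.

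The outer loop is IRLS with a line search, as in Lee et al. (2006), with Algorithm 1 in place of LARS.

**Algorithm 2** IRLS-SF

Set $\theta=0$ and $\epsilon'=\epsilon/(32\Gamma)$. In each iteration:

1. For each $\alpha\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\alpha\le2\Gamma$, run Algorithm 1 on (6) with sparsity $s+3$ and accuracy $\epsilon'$.
2. For each returned vector $\frac12(\pi,\sigma_1,\sigma_2)$, form the candidate $\phi=P\pi/(1+4\epsilon')$.
3. Replace $\theta$ by the point of smallest objective value among $\theta$ and the points $\theta+t(\phi-\theta)$. Here $t=1/(4\kappa(1200\ell)^2)$, where $\ell$ is the parameter used in step 1. Any $t\in[0,1]$ that gives a smaller value may be used instead.

### Convergence and optimality guarantees

**Theorem 1.** *If a witness exists, then Algorithm 1 returns a vector within $T=O((s+(sn)^{1/3})\log^2(n/\epsilon))$ iterations. Any returned vector satisfies*

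$$\hat x\in L,\qquad\sum_{i=1}^n\hat x_i=1,\qquad\|\hat x_-\|_1\le\epsilon,\qquad\|H\hat x\|_2\le815\,\ell.$$

*Proof.* Write $d_i=1+b_i$. The optimality condition for (7) is

$$\sum_i(r_iy_i-d_i)\frac{\tilde x_i}{m_i}+\gamma^2(Hx)^\top H\tilde x=0\qquad\text{for all }\tilde x\in L.\tag{8}$$

Define the *energy* of an iteration as

$$E=\sum_ir_iy_i^2+\gamma^2\|Hx\|_2^2=\sum_id_iy_i,\tag{9}$$

where the second equality is (8) with $\tilde x=x$. Primes denote values in the next iteration, and $\sum_t$ denotes a sum over the iterations performed so far.

The debts stay nonnegative, because $p_i\le b_i/(2r_i)=\frac K2(1-e^{-q_i})\le Kq_i/2$ and $h\le1/(4K)$. Thus $r_i\ge1$ and $0\le b_i<d_i\le Kr_i$. The definitions also give $|p_i|\le|y_i|$ and $-1/4\le hp_i\le1/8$. Finally, $s\le K/4$, $sn\le K^3/64$ and $\ell\ge139$.

The proof uses three facts. None of them assumes that a witness exists.

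**Fact 1.** *At all times, $\sum_th_tE_t\le36n\ell^2$, $r_i\le4n\ell^2$, and $q_i\le\ell/2$.*

*Proof of Fact 1.* Let $\psi(q)=e^q-1-q\ge0$. Fix a coordinate, drop its index, and let $a=hp$. Since $a\ge-1/4$,

$$\psi(q')-\psi(q)=-a(r-1)+r(e^{-a}-1+a)\le-a(r-1)+\tfrac23ra^2.$$

Multiplying by $K$ and using $Kh\le1/4$ gives

$$hbp\le K(\psi(q)-\psi(q'))+\tfrac16hrp^2.$$

We claim that $\frac16rp^2+bu\le\frac23ry^2$. There are three cases.

- If $y>3K/2$, then $p=0$ and $bu=by\le Kry\le\frac23ry^2$.
- If $y\le3K/2$ and $u>0$, then $b=2rp$. So $bu=2rpu\le\frac12r(p+u)^2=\frac12ry^2$, and the claim follows.
- If $u=0$, the claim is immediate.

Since $y=p+u$, we obtain

$$hby\le K(\psi(q)-\psi(q'))+\tfrac23hry^2.\tag{10}$$

By Cauchy–Schwarz, $\sum_iy_i\le\sqrt{2nE}\le3n+E/6$. Let $\Psi=\sum_i\psi(q_i)$. Summing (10) over the coordinates and using (9) gives

$$hE\le18nh+6K(\Psi-\Psi').$$

Initially $\Psi=0$, and $\sum_th_t\le T/(4K)=2\ell^2$. Hence at all times

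$$\sum_th_tE_t+6K\Psi\le36n\ell^2.$$

This proves the first bound. Since $K\ge4$ and $e^q\le2+2\psi(q)$, it also gives $r_i\le2+3n\ell^2\le4n\ell^2$. Thus $q_i\le\ln(4n\ell^2)\le\ell/2$. □

Call an iteration *short* if $h<1/(4K)$.

**Fact 2.** *At most $K\ell^2$ iterations are short.*

*Proof of Fact 2.* Let $\beta_i=\frac h\ell\min\{u_i,s\}\le1$, so that $m_i'=(1+\beta_i)m_i$. Define

$$v_i=d_i'+(1+\beta_i)(r_iy_i-d_i).$$

Add (8), with $\tilde x=x'$, to the identity $E'=\sum_id_i'y_i'$. This gives $E'=\sum_iv_iy_i'+\gamma^2(Hx)^\top Hx'$. By Cauchy–Schwarz and (9),

$$E'\le\sum_i\frac{v_i^2}{r_i'}+\gamma^2\|Hx\|_2^2.\tag{11}$$

Fix a coordinate and let $a=hp$. Then $r'=re^{-a}$ and $d'-d=-Kr(1-e^{-a})$. Therefore

$$v=(1+\beta)w-\beta d',\qquad\text{where}\quad w=r\big(y-K(1-e^{-a})\big).$$

Suppose first that $y<0$. Then $p=y$, $\beta=0$ and $r'\ge r$. Since $|a|\le1/4$, the quantity $K(e^{|a|}-1)$ lies between $Kh|y|$ and $2Kh|y|\le|y|$. Hence $|v|\le(1-Kh)r|y|$, and

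$$v^2/r'\le(1-Kh)\,ry^2.\tag{12}$$

Now suppose that $y\ge0$. Then $0\le Ka\le y/4$, so $w\ge\frac34ry$. Also $\beta d'\le\frac y{4K}\cdot Kr=\frac14ry$. Thus $0\le v\le(1+\beta)w$.

If $a>0$, then $y\le3K/2\le K(1+e^{-a/2})$. Multiplying by $1-e^{-a/2}$ gives $K(1-e^{-a})\ge y(1-e^{-a/2})$, that is, $w\le rye^{-a/2}$. This last bound also holds if $a=0$. Therefore

$$v^2/r'\le(1+\beta)^2ry^2\le(1+3hs/\ell)\,ry^2.\tag{13}$$

Combining (11), (12) and (13), we have

$$E'\le E+\frac{3s}\ell hE-Kh\sum_{i:\,y_i<0}r_iy_i^2.$$

In a short iteration, some $i$ has $y_i<-K$ and $h=1/(4|y_i|)$. The subtracted term is then at least $K^2/4$. The first energy is at most $2n$, since there $E=\sum_iy_i\le\sqrt{2nE}$. Energies are nonnegative, so by Fact 1 the number of short iterations is at most

$$\frac4{K^2}\,(2n+108sn\ell)\le\frac{440\,\ell}{K^2}\cdot\frac{K^3}{64}\le K\ell^2.\qquad\square$$

**Fact 3.** *At all times, $1+S_i\ge m_i/2\ge1/2$.*

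*Proof of Fact 3.* Fix a coordinate, and let $m_t,q_t$ be its values at the start of iteration $t$. After $k$ iterations, its entry of $S$ satisfies

$$1+S=\Big(1+\frac1\ell\sum_{t=1}^kh_tm_tu_t\Big)+\frac1\ell\sum_{t=1}^km_t(q_t-q_{t+1}).$$

The first term is at least $m_{k+1}$, by the update for $m$. The scales are nondecreasing and the debts are nonnegative, so summation by parts shows that the last sum is at least $-m_{k+1}q_{k+1}$. By Fact 1, $1+S\ge m_{k+1}(1-q_{k+1}/\ell)\ge m_{k+1}/2$. □

We can now verify the properties of a returned vector. It lies in $L$ and sums to one. Fact 3 and $S_{2n}\ge n/\epsilon$ give $\|\hat x_-\|_1\le\epsilon$. Further,

$$\|H\hat x\|_2\le\frac\epsilon{n\gamma\ell}\sum_th_t\sqrt{E_t}\le\frac\epsilon{n\gamma\ell}\sqrt{2\ell^2\cdot36n\ell^2}\le815\,\ell.$$

The three inequalities use (9), Cauchy–Schwarz with Fact 1, and the definition of $\gamma$, respectively.

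It remains to prove termination. Let $x^*$ be a witness, and suppose that all $T$ iterations pass without a return. Define

$$\omega_i=x_i^*/m_i,\qquad V=\sum_i\omega_i.$$

Each $\omega_i$ is nonincreasing and starts at a value of at most one. Initially $V=1+n\le2n$. By Fact 3, each of the $n$ copies has $m_i\le2(1+n/\epsilon)\le4n/\epsilon$. Hence

$$V\ge\epsilon/4\quad\text{throughout.}\tag{14}$$

Call an iteration *regular* if it is not short and $E\le144n$. By Fact 1, at most $K\ell^2$ iterations have both $h=1/(4K)$ and $E>144n$. Together with Fact 2, this shows that at least $6K\ell^2$ iterations are regular.

In a regular iteration, (8) with $\tilde x=x^*$ gives

$$\sum_i\omega_i(r_iy_i-b_i)=V-\gamma^2(Hx)^\top Hx^*\ge V-\gamma\sqrt E\ge V-\epsilon/8\ge V/2.$$

Let $\omega_0=\epsilon/(768n^2\ell)$ and $I=\{i:\omega_i>\omega_0\}$. Since $r_iy_i\le\sqrt{r_iE}\le24n\ell$, the coordinates outside $I$ contribute at most $2n\cdot\omega_0\cdot24n\ell=\epsilon/16\le V/4$. Thus

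$$\sum_{i\in I}\omega_i(r_iy_i-b_i)\ge V/4.\tag{15}$$

We divide the regular iterations into two kinds.

*Some $i\in I$ has $u_i\ge s$.* Then $\omega_i$ is divided by $1+s/(4K\ell)\ge\exp(s/(8K\ell))$. Since $\ln(1/\omega_0)\le\ell/8$, this happens at most $1+K\ell^2/s$ times before $i$ leaves $I$ for good. Only the $s$ support coordinates of $x^*$ and the copies can belong to $I$. The copies evolve identically, so they count as one coordinate. The number of iterations of this kind is therefore at most

$$(s+1)(1+K\ell^2/s)\le2s+2K\ell^2\le2.1K\ell^2.$$

This is the only place where sparsity is used.

*Every $i\in I$ has $u_i<s$.* We claim that $r_iy_i-b_i\le4u_i$ for all $i\in I$. We may assume $r_iy_i>b_i$. Then $p_i\le b_i/(2r_i)<y_i/2$, so $y_i<2u_i<K/2$. It follows that $K(1-1/r_i)=b_i/r_i<K/2$, so $r_i<2$. Hence $r_iy_i<4u_i$, as claimed.

By (15), $\sum_{i\in I}\omega_iu_i\ge V/16$. Using $\beta/(1+\beta)\ge\beta/2$ for $\beta\le1$, we obtain

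$$V-V'\ge\sum_{i\in I}\frac{\omega_iu_i}{8K\ell}\ge\frac V{128K\ell}.$$

By (14), there are at most $128K\ell\ln(8n/\epsilon)$ iterations of this kind. Since $\ln(8n/\epsilon)\le\frac52\ln(n/\epsilon)\le\ell/40$, this is at most $3.2K\ell^2$.

The two kinds account for at most $5.3K\ell^2<6K\ell^2$ iterations, a contradiction. □

We now turn to the regression problem.

**Theorem 2.** *Let $1\le s\le\sqrt N$ and $0<\epsilon\le\Gamma$. After*

$$O\big(\kappa\,(sN)^{1/3}\log^6(2N\Gamma/\epsilon)\big)$$

*least squares solves, Algorithm 2 has a feasible $\theta$ with $f(\theta)\le f(\theta^*)+\epsilon$ for every feasible $s$-sparse $\theta^*$. In particular, if (1) has an $s$-sparse optimum, then $\theta$ is $\epsilon$-optimal.*

*Proof.* By Theorem 1, a returned vector has $\mathbf 1^\top\pi=1$, $\|\pi_-\|_1\le2\epsilon'$ and $\sigma_1\ge-2\epsilon'$. So $\|\pi\|_1\le1+4\epsilon'$, and every candidate $\phi$ is feasible. The objective value never increases.

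Fix $\theta^*$, and suppose that $D=f(\theta)-f(\theta^*)>\epsilon$. Let $\alpha^*=-g^\top(\theta^*-\theta)$. By (2) and (3),

$$D+\|\theta^*-\theta\|_\theta^2/\kappa\le\alpha^*\le2\Gamma.$$

Hence one of the values tried has $\alpha\le\alpha^*\le2\alpha$. For this value, $D\le2\alpha$ and $\|\theta^*-\theta\|_\theta^2\le2\kappa\alpha$.

Write $\theta^*=P\pi^*$, where $\pi^*$ is an $(s+1)$-sparse probability vector. Set $\sigma_1^*=\alpha^*/\alpha-1\in[0,1]$ and $\sigma_2^*=1-\sigma_1^*$. Then $\frac12(\pi^*,\sigma_1^*,\sigma_2^*)$ is an $(s+3)$-sparse witness for (6). By Theorem 1, this run returns a vector with

$$g^\top(P\pi-\theta)\le-(1-2\epsilon')\alpha,\qquad\|P\pi-\theta\|_\theta\le815\,\ell\sqrt{2\kappa\alpha}.$$

We have $P\pi-\phi=4\epsilon'\phi$, $\epsilon'\le1/32$, and $4\epsilon'\Gamma=\epsilon/8\le\alpha/8$. So (2) gives

$$g^\top(\phi-\theta)\le-\alpha/2,\qquad\|\phi-\theta\|_\theta^2\le(1200\ell)^2\kappa\alpha.$$

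By (4), the step in Algorithm 2 lowers $f$ by at least $t\alpha/4\ge tD/8$. Initially $D\le\Gamma$, by convexity and (2). Thus $O(\kappa\ell^2\log(2\Gamma/\epsilon))$ outer iterations suffice. Each makes $O(\log(2\Gamma/\epsilon))$ calls to Algorithm 1. Each call takes $O((sN)^{1/3}\ell^2)$ iterations, and $\ell=O(\log(2N\Gamma/\epsilon))$.

Finally, we check that (7) costs $O(1)$ least squares solves. It has two equality constraints. Its matrix differs by a matrix of constant rank from a diagonal block for $\sigma_1,\sigma_2$ together with the block $G+P^\top BP$. Here $G$ is a positive diagonal matrix, and $B$ is a positive multiple of $\nabla^2f(\theta)$, so $B$ has the form $\mathbf X\mathbf\Lambda\mathbf X^\top$. The matrix $PG^{-1}P^\top$ is positive and diagonal. By the Woodbury identity, (7) reduces to $O(1)$ systems with matrix $B+(PG^{-1}P^\top)^{-1}$. □

Theorem 1 with $H=0$ applies to linear programming. The normalizations in the next statement are obtained by scaling $b$ and $c$.

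**Corollary 3.** *Consider minimizing $c^\top x$ subject to $Ax=b$ and $x\ge0$, with $x\in\mathbb R^N$ and $\|c\|_\infty\le1$. Suppose that $x^*$ is feasible and $s$-sparse, with $\|x^*\|_1\le1$ and $1\le s\le\sqrt N$. For $0<\epsilon\le1/2$, solving $O((sN)^{1/3}\log^3(N/\epsilon))$ systems with matrices $A\mathbf DA^\top$ suffices to find $x$ such that*

$$Ax=b,\qquad\|x_-\|_1\le\epsilon,\qquad c^\top x\le c^\top x^*+\epsilon.$$

*Proof.* For a level $\lambda\in[-1,1]$, let $L$ consist of the vectors $\frac13(x,\sigma_1,\sigma_2)$ with $Ax=\tau b$ and $c^\top x+\sigma_1=\tau\lambda$, where $\tau=\frac13(\mathbf 1^\top x+\sigma_1+\sigma_2)$. If $\lambda\ge c^\top x^*$, then $x^*$ extends to an $(s+2)$-sparse witness, because $\sigma_1=\lambda-c^\top x^*\in[0,2]$ and $\sigma_2=3-\mathbf 1^\top x^*-\sigma_1\ge0$.

Run Algorithm 1 with accuracy $\epsilon/6$. Any returned vector gives $Ax=b$, $\|x_-\|_1\le\epsilon/2$ and $c^\top x\le\lambda+\epsilon/2$. A failure shows that $\lambda<c^\top x^*$. So bisection finds a successful level $\lambda\le c^\top x^*+\epsilon/2$ in $O(\log(1/\epsilon))$ runs. Each problem (7) is a constant-rank modification of a weighted least squares problem with constraint matrix $A$. □

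## A Lower Bound

We now show that the exponent of $n$ in Theorem 1 cannot be improved by a deterministic algorithm that uses the solver as a black box. The subspace $L\subseteq\mathbb R^n$ is unknown. A *query* consists of a target $z\in\mathbb R^n$ and positive weights $w$, and its answer is

$$\arg\min_{x\in L}\ \sum_{j=1}^nw_j(x_j-z_j)^2.$$

With $H=0$, each iteration of Algorithm 1 takes two queries, because the copies add only a rank-one term to the matrix of (7).

**Theorem 4.** *Let $n\ge200$. Suppose that a deterministic algorithm makes fewer than $\lfloor(n/200)^{1/3}\rfloor$ queries. Then there is a subspace $L$ containing a standard basis vector on which the algorithm does not output any $\hat x\in L$ with $\sum_j\hat x_j=1$ and $\|\hat x_-\|_1<1/n$.*

*Proof.* Let $T=\lfloor(n/200)^{1/3}\rfloor$ and $\rho=1/(4T)$. We treat the output as the target of one more query, so there are at most $T$ queries. If the output lies in $L$, it is its own answer. It thus suffices to answer all queries consistently with vectors that do not solve the problem.

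We maintain a set $U_t$ of *live* coordinates, with $U_0=\{1,\dots,n\}$, and vectors $\xi_1,\dots,\xi_t$ with span $W_t$, where $W_0=\{0\}$. Let $\mathbb R^U$ denote the vectors supported on $U$, and put $L_t=W_t+\mathbb R^{U_t}$.

Each $\xi_t$ is supported on $U_{t-1}$. It is either zero, or has entries $1$ and $-1$ at two indices $a_t,b_t\in U_{t-1}\setminus U_t$. This triangular structure gives $W_t\cap\mathbb R^{U_t}=\{0\}$. Also $W_t\subseteq L_T\subseteq L_t$, and the final subspace will be $L=L_T$.

*Choosing a batch.* Given the $t$'th query $(z,w)$, let $a=a_t$ and $b=b_t$ be the two live indices of smallest weight. Let $U=U_{t-1}\setminus\{a,b\}$. Consider the polytope of vectors $\eta\in[0,1]^U$ such that

$$\sum_{j\in U}\eta_j=\rho|U|,\qquad\sum_{j\in U}\eta_jv_j^2=\rho\sum_{j\in U}v_j^2\quad\text{for all }v\in W_{t-1}+\mathrm{span}(z).$$

It contains the constant vector $\rho$. The space of vectors $v$ has dimension at most $T$, so these are at most $T^2+1$ linear equations. A vertex therefore has at most $T^2+1$ fractional entries. Let $B$ be the support of a vertex. Then, for all such $v$,

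$$|B|\le\rho n+T^2+1,\qquad\|v_B\|_2^2\ge\rho\|v_U\|_2^2.\tag{16}$$

*Answering.* Let

$$F=\{\xi\in\mathbb R^{U_{t-1}}:\ \xi_a=-\xi_b,\ \|\xi_B\|_2\le|\xi_a|\}.$$

The set $W_{t-1}+F$ is closed, because $W_{t-1}\cap\mathbb R^{U_{t-1}}=\{0\}$. Our answer is a point $x=\zeta+\xi$ of this set nearest to $z$ in the weighted norm, with $\zeta\in W_{t-1}$ and $\xi\in F$.

Put $v=z-\zeta$. Optimality gives $\xi_j=v_j$ for $j\in U\setminus B$. We claim that

$$\|v_B\|_2\le3|\xi_a|.\tag{17}$$

Let $\bar w=\max\{w_a,w_b\}$, which is at most every weight in $B$. With $\zeta$ fixed, the cost of coordinates $a$ and $b$ is $(w_a+w_b)(\xi_a-\mu)^2$ plus a constant, for some $\mu$. The sign of $\xi_a$ can be flipped within $F$, so $\mu\xi_a\ge0$.

Hence $|\xi_a|$ can be increased by $\delta$ at a cost of at most $4\bar w|\xi_a|\delta+O(\delta^2)$. If $\xi_B\ne v_B$, this allows $\xi_B$ to move a distance $\delta$ toward $v_B$, which saves at least $2\bar w\|v_B-\xi_B\|_2\delta-O(\delta^2)$. By optimality, $\|v_B-\xi_B\|_2\le2|\xi_a|$, and (17) follows.

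By (16) and (17), $\|\xi_{U\setminus B}\|_2^2\le36T\xi_a^2$. If $\xi_a=0$, then $\xi=0$ and we set $\xi_t=0$. Otherwise we set $\xi_t=\xi/\xi_a$. In either case,

$$\sum_{j\in U\setminus B}\xi_t(j)^2\le36T,\qquad\|\xi_t\|_2^2\le39T.\tag{18}$$

The new live set is

$$U_t=\Big\{j\in U\setminus B:\ \sum_{k\le t}\xi_k(j)^2\le\frac1{4T}\Big\}.\tag{19}$$

We have $x\in W_t\subseteq L\subseteq L_t\subseteq W_{t-1}+F$. So $x$ is the nearest point of $L$ to $z$, and the answer is consistent.

*Live coordinates remain.* By (18), the test in (19) removes at most $36T^2\cdot4T=144T^3$ coordinates over the whole run. The batches and the indices $a_t,b_t$ remove at most $T(\rho n+T^2+3)$. The total is at most $n/4+148T^3\le0.99n$. So at least two coordinates are always live, and $L$ contains a standard basis vector.

*No answer is a solution.* Let $x=\sum_kc_k\xi_k$, summed over the nonzero $\xi_k$, satisfy $\sum_jx_j=1$. Choose $t$ to maximize $|c_t|$. By (18),

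$$1\le\|x\|_1\le|c_t|\,T\sqrt{39Tn}\le|c_t|\,n/2.$$

At one index $j\in\{a_t,b_t\}$ we have $c_t\xi_t(j)=-|c_t|$. The vectors $\xi_k$ with $k>t$ vanish at $j$. Since $j\in U_{t-1}$, (19) and Cauchy–Schwarz give $\sum_{k<t}|\xi_k(j)|\le1/2$. Therefore $x_j\le-|c_t|/2\le-1/n$. □

## Conclusions

We showed that a sparse optimum reduces the number of least squares problems needed for $L_1$ regularized regression, whatever the conditioning of the data. The count is $\tilde O((sN)^{1/3})$ for the LASSO and for linear programs, and $\tilde O((1+R)(sN)^{1/3})$ for logistic regression, with polylogarithmic dependence on the accuracy.

These bounds count linear systems rather than arithmetic operations. We have not optimized the constants or logarithms, and we have not run experiments. The lower bound settles the exponent of $N$ for deterministic black-box methods only. It does not settle the dependence on $s$ or $R$, and we do not know whether $N$ can be replaced by the rank of the data matrix.
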